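\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[ruled, linesnumbered, vlined]{algorithm2e}
\usepackage{hyperref}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\newtheorem{Definition}{Definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb Z[i]}
\newcommand{\Ot}{\widetilde O}

\title{Evaluation of integer polynomials inside the unit disk in time
quasi-linear in the precision, and applications to power series,
root refinement and non-integer bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To evaluate a polynomial of large degree with error $2^{-m}$, the hyperbolic
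approximation of Moroz spends about $m^2$ bit operations on each disk of a
hyperbolic covering. It does so however short the coefficients are, and
however few points the disk contains. We show that, for integer coefficients
and away from the unit circle, one factor $m$ can be replaced by the size of
the coefficients plus the number of points per disk.

Let $f\in\G[X]$ with $\|f\|_1\le 2^\tau$, and let $m\ge\tau\ge1$. Given points
of modulus at most $1-\delta$, with at most $\mu$ of them in each disk of the
covering, we evaluate $f$ at all of them with error $2^{-m}$ in
$\Ot(m(\tau+\mu)/\delta)$ bit operations. The algorithm is deterministic and
$\Ot$ hides only logarithmic factors. In terms of these parameters, the bound
is optimal up to such factors when the degree is at least $m/\delta$. In
particular, a power series with given integer coefficients of polynomial
growth can be evaluated to $m$ bits, at any point of a fixed disk of radius
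less than $1$, in $O(m\log^4m)$ bit operations. We deduce faster algorithms
for refining the roots of a well-conditioned integer polynomial that lie away
from the unit circle, and for expanding almost every real number in a
non-integer base. The method gives no improvement on the unit circle itself.
\end{abstract}

\section{Introduction}

Moroz \cite{M21} proved that a polynomial $f$ of degree $d$ with
$\|f\|_1\le2^\tau$ can be evaluated at $d$ points of the unit disk, with error
$2^{-m}$, in $\Ot(d(\tau+m))$ bit operations. For $m\le d$, he covers the unit
disk by $O(d/m)$ disks, arranged in rings that get thinner near the unit
circle. On each disk of this \emph{hyperbolic covering} he replaces $f$ by a
polynomial with about $m$ coefficients of $m$ bits.

This is optimal when each disk contains about $m$ evaluation points, or when
the coefficients of $f$ have about $m$ bits. Otherwise the local polynomials
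are much larger than both the input and the output. For instance, let $f$ have
coefficients $0$ and $1$, and let $x$ be a single $m$-bit number with
$|x|\le1/2$. Only $O(m)$ bits of $f$ affect the first $m$ bits of $f(x)$, yet
the cost is quadratic in $m$, as it is for Horner's rule. This suggests the
following question.

\begin{quote}
Suppose that $f$ has short integer coefficients and that each disk of the
hyperbolic covering contains few points. Can the points be processed with a
number of bit operations per disk that is quasi-linear in the precision?
\end{quote}

We prove that the answer is positive on every ring of the covering except the
outermost one. To our knowledge, no quasi-linear bound was known even in the
single-point example above. Our data structure
(Sections~\ref{sec:introds} and~\ref{sec:ds}) describes the points instead of
the polynomial. It is an integer polynomial with short coefficients that
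almost vanishes on them. We apply it to the evaluation of polynomials and
power series (Sections~\ref{sec:introeval} and~\ref{sec:eval}), to root
refinement (Sections~\ref{sec:introroots} and~\ref{sec:roots}), and to
expansions in non-integer bases (Sections~\ref{sec:introbeta}
and~\ref{sec:beta}). All our algorithms are deterministic. We have not
optimized their constants or implemented them.

\subsection{The data structure}
\label{sec:introds}

For a power of two $\ell\ge4$, consider the ring
\[
  R_\ell=\{z\in\mathbb C:\ 1/8\le|z|^\ell\le1/2\}.
\]
Its width and its distance to the unit circle are of order $1/\ell$.

\begin{Definition}
The \emph{crowding number} of a finite subset $S$ of the open unit disk is
\[
  \max_{x\in S}\ \#\{x'\in S:\ |x'-x|\le(1-|x|)/2\}.
\]
\end{Definition}

Up to a constant factor, this is the largest number of points of $S$ in one
disk of a hyperbolic covering whose outermost ring misses $S$. Moroz showed
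that this count is small for the roots of a well-conditioned polynomial
\cite[Theorem~4]{M21}. We go in the opposite direction, from a set with small
crowding number to a polynomial.

\begin{Definition}
\label{def:ann}
Let $p$ be a prime and $n$ a positive integer. An \emph{$n$-annihilator of $S$
in radix $p$} is a polynomial $Q\in\G[X]$ such that for every $x\in S$:
\begin{itemize}
\item $|Q(x)|\le2^{-n}$;
\item $|Q(\omega x)|\ge1$ for every root of unity $\omega\ne1$ whose order is
a power of $p$ not exceeding $n$.
\end{itemize}
\end{Definition}

Scaling and rounding $\prod_{x\in S}(X-x)$ gives a polynomial that is small on
$S$ relative to its norm, but its coefficients have at least $n$ bits. In the
next theorem, the accuracy is paid for by the degree, and the size of the
coefficients depends only logarithmically on $n$.

\begin{Theorem}
\label{thm:ds}
Let $S\subset R_\ell$ be a set of dyadic points of $O(n+\log\ell)$ bits, with
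crowding number at most $\mu\le n$. Algorithm~\ref{alg:ds} splits $S$ into
$O(\log(\ell n))$ classes. For each class it computes an $n$-annihilator $Q$,
in a radix $p=O(\log^2(\ell n))$, with
\[
  \deg Q=\Ot(\ell n),\qquad \log\|Q\|_1=O(\mu\log^2(\ell n)).
\]
It uses $\Ot(\ell n\mu)$ bit operations.
\end{Theorem}

The existence of integer series with prescribed zeros in the unit disk is
classical. For one real point it comes from R\'enyi's expansions in
non-integer bases \cite{R57}, and Harbater \cite{H84} treats general zero
sets by choosing the coefficients one at a time. Done in that way, the
computation is quadratic in $n$. The point of Theorem~\ref{thm:ds} is its
running time.

\paragraph{Main idea of the proof of Theorem~\ref{thm:ds}.}
The coefficients of $Q$ are found by divide and conquer, as in a radix
conversion. This requires the values on $S$ of polynomials with short
coefficients, and an annihilator provides these values quickly
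(Section~\ref{sec:graeffe}). To break the circularity, we raise an annihilator
to a constant power. This multiplies both its accuracy and the size of its
coefficients by a constant. We use the power only as a tool to compute a fresh
annihilator, twice as accurate as the old one and with the same bound on its
coefficients, and we repeat.

\subsection{Applications}

\subsubsection{Numerical evaluation}
\label{sec:introeval}

The bound of \cite{M21} has been extended to floating-point coefficients
\cite{IM23} and to several variables \cite{GHHKS23}. In these works the cost
is still at least the number of coefficients times the precision. In our
single-point example, baby-step giant-step evaluation \cite{PS73},
\cite[Chapter~4]{BZ10} reduces the number of long multiplications, but it
needs at least $m^{3/2}$ bit operations. Quasi-linear algorithms are known for
series with a special structure, such as holonomic functions \cite{H99} and
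modular functions \cite{D11}.

The analogous problem without carries is the composition of power series. Over
finite fields, Kedlaya and Umans \cite{KU11} solved it in time $m^{1+o(1)}$.
Their technique is also a natural route to a bound $m^{1+o(1)}$ for our
problem, but its known versions lose more than any power of $\log m$ (see
\cite{HL20}). Kinoshita and Li \cite{KL24} then found a quasi-linear
composition algorithm. It does not apply directly to numbers: if $x=g(1/2)$,
where $g$ lists the binary digits of $x$, then the first $m$ coefficients of
$f\circ g$ can have order $m^2$ bits in total. The next theorem can be seen as
a numerical counterpart of their result.

\begin{Theorem}
\label{thm:eval}
Let $f\in\G[X]$ with $\|f\|_1\le2^\tau$, let $m\ge\tau\ge1$ be integers, and
let $0<\delta<1$. Let $S$ be a set of dyadic points of $O(m+\log(1/\delta))$
bits and of modulus at most $1-\delta$, with crowding number at most $\mu$.
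Then all the values $f(x)$, $x\in S$, can be computed with error at most
$2^{-m}$ in
\[
  \Ot\bigl(m(\tau+\mu)/\delta\bigr)
\]
bit operations, whatever the degree of $f$.
\end{Theorem}

\begin{Remark}
Let $f$ have degree $d\ge m$. The outermost ring of the covering used in
\cite{M21} has width of order $m/d$. On the other rings together,
Theorem~\ref{thm:eval} therefore gives $\Ot(d(\tau+\mu))$ in place of
$\Ot(d(\tau+m))$. For points within $(\tau+\mu)/d$ of the unit circle it gives
no improvement, and we leave open whether a similar bound holds there.
\end{Remark}

\begin{Remark}
If the degree is at least $m/\delta$, both terms of the bound are necessary up
to logarithmic factors. Let $|x|=1-\delta\ge1/2$. Changing one coefficient of
index $k\le(m-2)/(2\delta)$ changes $f(x)$ by at least $|x|^k\ge2^{2-m}$. So
all these coefficients must be read, and each may carry
$\tau-O(\log(m/\delta))$ arbitrary bits. Moreover, a set of order $\mu/\delta$
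equally spaced points on the circle of radius $1-\delta$ can have crowding
number at most $\mu$, and each value has $m$ bits.
\end{Remark}

\begin{Corollary}
\label{cor:series}
Fix $A>0$ and $r<1$. Let $f=\sum f_kX^k$ be a power series with $f_k\in\G$ and
$|f_k|\le(k+2)^A$, and let $|x|\le r$. From the first $O(m)$ coefficients of
$f$ and the first $O(m)$ bits of $x$, one can compute $f(x)$ with error
$2^{-m}$ in $O(m\log^4m)$ bit operations.
\end{Corollary}

No differential or functional equation is needed. The corollary applies, for
example, to $\sum_{p\text{ prime}}x^p$ and to a series with random signs.

\paragraph{Main idea of the proof of Theorem~\ref{thm:eval}.}
Let $Q$ be an annihilator and let $\omega$ range over the $L$-th roots of
unity. The term $\omega=1$ dominates both sums in
\[
  \frac{\sum_\omega f(\omega x)/Q(\omega x)}{\sum_\omega 1/Q(\omega x)},
\]
so this quotient is close to $f(x)$. After clearing denominators, it is a
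quotient of two integer polynomials in $x^L$, which are given by the tangent
Graeffe iteration \cite{MZ01}. In radix $2$, each step doubles the size of the
coefficients. It also moves the points one ring inward, which halves the
number of coefficients that matter. The total size thus stays constant. We
stop when the coefficients have about $m$ bits, where the algorithm of Moroz
is optimal.

Truncated Graeffe iterations appear in the work of Sch\"onhage \cite{S00} and
of Bostan and Mori \cite{BM21}, and the balance between doubling and halving
is the idea of \cite{KL24}. If $x$ is the root of least modulus of a given
polynomial with short integer coefficients, and the other roots are larger by
a constant factor, then fast evaluation at $x$ follows readily from
\cite{BM21} and Bernoulli's method. Relations satisfied by the points also
speed up evaluation over fields in \cite{NRS20}, after a more expensive
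precomputation. Theorem~\ref{thm:ds} is what lets us handle arbitrary points
with all costs included.

\subsubsection{Root refinement}
\label{sec:introroots}

The absolute condition number of a square-free polynomial $f$ of degree $d$ is
the maximum of $\max(1,|\zeta|^d)/|f'(\zeta)|$ over its roots $\zeta$. If it
is at most $\kappa$, the roots can be isolated in $\Ot(d(\tau+\log\kappa))$
bit operations \cite[Theorem~3]{M21}. Computing $m$ bits of them adds a term
$\Ot(dm)$ \cite{IM23}.

\begin{Theorem}
\label{thm:roots}
Let $f\in\G[X]$ be square-free of degree $d$, with $f(0)\ne0$ and
$\|f\|_1\le2^\tau$. Let $\kappa\ge2$ be a given upper bound on its absolute
condition number, and let $0<\delta<1$. In
\[
  \Ot\bigl((d+m/\delta)(\tau+\log\kappa)\bigr)
\]
bit operations, one can compute with error $2^{-m}$ a set of roots of $f$ that
includes all roots of modulus at most $1-\delta$.
\end{Theorem}

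For example, let $\delta$ be fixed and let $\tau+\log\kappa$ be
polylogarithmic in $d$. Then $d$ bits of these roots cost $\Ot(d)$ bit
operations instead of $\Ot(d^2)$.

\paragraph{Main idea of the proof of Theorem~\ref{thm:roots}.}
We run Newton's method on all these roots at once. The condition number bounds
their crowding number, so Theorem~\ref{thm:eval} applies at each step.

\subsubsection{Expansion in a non-integer base}
\label{sec:introbeta}

Let $\beta>1$ and $w_0\in[0,1)$. The digits of $w_0$ in base $\beta$
\cite{R57} are defined by
\[
  e_k=\lfloor\beta w_{k-1}\rfloor,\qquad w_k=\beta w_{k-1}-e_k .
\]
For an integer $\beta$, it is classical that $n$ digits can be computed in
quasi-linear time \cite[Chapter~1]{BZ10}. For a base such as $\pi$, the
recurrence performs $n$ multiplications on numbers of order $n$ bits. The
digits are discontinuous functions of $w_0$, so an algorithm working from
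approximations needs a margin.

\begin{Theorem}
\label{thm:beta}
Fix a real number $\beta>1$. Suppose that we are given an integer $b\ge1$ with
$2^{-b}\le w_k\le1-2^{-b}$ for $1\le k\le n$. Then $e_1,\dots,e_n$ can be
computed from $O(n+b)$ bits of $\beta$ and $w_0$ in $\Ot(nb)$ bit operations.
For almost every $w_0$, the hypothesis holds with $b=O(\log n)$, and the cost
is then $\Ot(n)$.
\end{Theorem}

\section{Preliminaries}

\subsection{Notations}
\label{sec:notations}

Logarithms are in base $2$, and $\Ot(T)$ means $O(T\log^{O(1)}T)$. We write
$\|f\|=\|f\|_1$ for the sum of the moduli of the coefficients. This norm is
submultiplicative. For $|z|<1$, it satisfies $|f(z)|\le\|f\|$ and
$|f'(z)|\le\|f\|/(1-|z|)$. The second bound shows that the assumption on the
length of the points in Theorem~\ref{thm:eval} is harmless.

We keep copies of the points rounded to every precision $2^j$, so that a
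subroutine working at low precision reads only the bits it needs. Likewise,
computing modulo $X^k$ reads only the first $k$ coefficients of a polynomial.

Let $\theta(z)=\arg(z)/2\pi\in\mathbb R/\Z$, and let $\Delta(z,z')$ be the
distance between $\theta(z)$ and $\theta(z')$ in $\mathbb R/\Z$. For
$z,z'\in R_\ell$ we have $|z|>1/2$ and
\begin{equation}
\label{eq:ring}
  \frac1{2\ell}\le1-|z|\le\frac{2.1}\ell,\qquad
  |z-z'|\ge2\sqrt{|zz'|}\,\sin(\pi\Delta(z,z'))\ge2\Delta(z,z').
\end{equation}

Let $S\subset R_\ell$ have crowding number at most $\mu$. Using an
approximation of $\theta(x)$, we give each $x\in S$ an \emph{index}
$k\in\Z/\ell\Z$ such that $\theta(x)$ is within $1/\ell$ of $k/\ell$. Then
$|x-e^{2\pi ik/\ell}|\le9/\ell$. A disk of radius $9/\ell$ is a union of
$O(1)$ sets of diameter $1/(4\ell)$, and by \eqref{eq:ring} each of them
contains at most $\mu$ points of $S$. Hence each index is used $O(\mu)$ times,
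and $|S|=O(\mu\ell)$.

We call a subset of $S$ \emph{thin} if the indices of its points are distinct
and all congruent modulo $4$. Sorting by index splits any subset of $S$ into
$O(\mu)$ thin sets.

\subsection{Fast elementary operations}

Two $n$-bit integers can be multiplied in $O(n\log n)$ bit operations
\cite{HH21}. Quotients and square roots to $n$ bits have the same cost, and
elementary functions cost $\Ot(n)$ \cite{BZ10}. Polynomials are multiplied by
Kronecker substitution. We also use the two results below. The first follows
from the cited theorem by processing the points in batches of $D$.

\begin{Proposition}[{\cite[Theorem~2]{M21}}]
\label{pro:moroz}
Let $D,t,n\ge1$. A polynomial of degree at most $D$ and norm at most $2^t$ can
be evaluated at $K$ points of the unit disk, with error $2^{-n}$, in
$\Ot((D+K)(t+n))$ bit operations.
\end{Proposition}

\begin{Proposition}[{\cite[Theorem~1.2]{IM23}}]
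\label{pro:im}
Let $f=\sum f_kX^k$ have degree $d$ and floating-point coefficients of
magnitude less than $2^\tau$. Suppose that
$\sum|f_k||\zeta|^k\le\kappa'|\zeta f'(\zeta)|$ at every root $\zeta$. Then
the $t$ most significant bits of all the roots can be computed in
$\Ot(d(t+\log\tau+\log\kappa'))$ bit operations.
\end{Proposition}

\subsection{Projections of finite sets}

\begin{Proposition}[Loomis and Whitney \cite{LW49}]
\label{pro:lw}
Let $A$ be a finite subset of a product of $r\ge2$ sets, and let $\pi_j$ be
the projection that forgets the $j$-th coordinate. Then
$|A|^{r-1}\le\prod_{j=1}^r|\pi_j(A)|$.
\end{Proposition}

\section{Evaluation with an annihilator}
\label{sec:graeffe}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwInput{integers $m\ge h\ge1$, a set $S\subset R_\ell$, a polynomial
$g\in\G[X]$ and a $(3m+4)$-annihilator $Q$ of $S$ in radix $p$, with
$\|g\|,\|Q\|\le2^h$}
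\KwOutput{the values $g(x)$, $x\in S$, with error $2^{-m}$}
$L=p^J\gets$ the largest power of $p$ with $Lh\le m$\;
$D\gets\lceil9m\ell/L\rceil$\;
$H_0\gets Q+\varepsilon g\bmod X^{DL}$, where $\varepsilon^2=0$\;
\For{$j$ from $0$ to $J-1$}{
  compute $H_{j+1}$ such that
  $H_{j+1}(X^p)=\prod_{\omega^p=1}H_j(\omega X)\bmod X^{DL/p^j}$\;
}
$\widehat U\gets$ the coefficient of $\varepsilon$ in $H_J$\;
$\widehat V\gets$ the result of the same computation with $1$ in place of $g$\;
$u_x,v_x\gets\widehat U(x^L),\widehat V(x^L)$ with error $2^{-2m-5}$, for all
$x\in S$ (Proposition~\ref{pro:moroz})\;
\Return the quotients $u_x/v_x$ with error $2^{-m-1}$\;
\caption{Evaluation by truncated Graeffe iteration}
\label{alg:graeffe}
\end{algorithm}

\begin{Lemma}
\label{lem:graeffe}
Let $m,h\ge1$ be integers, let $S\subset R_\ell$, and let $g\in\G[X]$ with
$\|g\|\le2^h$. If $m\ge h$, suppose that we are given a $(3m+4)$-annihilator
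$Q$ of $S$ in radix $p$ with $\|Q\|\le2^h$. Then $g$ can be evaluated on $S$
with error $2^{-m}$ in $\Ot(p^3(m+h)(\ell h+|S|))$ bit operations. If $m<h$,
no annihilator is needed and the factor $p^3$ can be dropped.
\end{Lemma}

\begin{proof}
If $m<h$, reducing $g$ modulo $X^{2\ell h}$ changes its values on $R_\ell$ by
at most $2^{-h}\le2^{-m-1}$, and Proposition~\ref{pro:moroz} gives the result.
Assume now that $m\ge h$, and run Algorithm~\ref{alg:graeffe}.

\emph{Correctness.} With $\omega,\omega'$ ranging over the $L$-th roots of
unity, define $U$ and $V$ by
\[
  U(X^L)=\sum_\omega g(\omega X)\prod_{\omega'\ne\omega}Q(\omega'X),\qquad
  V(X^L)=\sum_\omega\prod_{\omega'\ne\omega}Q(\omega'X).
\]
The right-hand sides are invariant under $X\mapsto\omega X$, so they are
indeed polynomials in $X^L$. By induction on $j$,
\begin{equation}
\label{eq:H}
  H_j(X^{p^j})=\prod_{\omega^{p^j}=1}(Q+\varepsilon g)(\omega X)\bmod X^{DL}.
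\end{equation}
Hence $\widehat U=U\bmod X^D$ and $\widehat V=V\bmod X^D$.

Let $x\in S$ and $\eta=2^{-2m-4}$. We have
$\|U\|,\|V\|\le L2^{Lh}\le2^{2m}$ and $|x|^{LD}\le2^{-9m}$. So the truncation
changes the values at $x^L$ by at most $2^{-7m}\le\eta/2$. Thus $u_x$ and
$v_x$ are within $\eta$ of $U(x^L)$ and $V(x^L)$.

Put $W=\prod_{\omega\ne1}Q(\omega x)$. Since $L\le m$, every factor has
modulus at least $1$. We have
\[
  \frac{U(x^L)}W=g(x)+Q(x)\sum_{\omega\ne1}\frac{g(\omega x)}{Q(\omega x)},
  \qquad
  \frac{V(x^L)}W=1+Q(x)\sum_{\omega\ne1}\frac1{Q(\omega x)} .
\]
As $L|Q(x)|\le\eta$, it follows that $|u_x/W-g(x)|\le2^{h+1}\eta$ and
$|v_x/W-1|\le2\eta\le1/2$. Therefore
\[
  \left|\frac{u_x}{v_x}-g(x)\right|
  \le\frac{|u_x/W-g(x)|+|g(x)|\,|v_x/W-1|}{|v_x/W|}
  \le2^{h+3}\eta\le2^{-m-1}.
\]

\emph{Complexity.} To obtain $H_{j+1}$, we multiply the $p$ polynomials
$H_j(Z^kX)$, $0\le k<p$, modulo $\varepsilon^2$, $Z^p-1$ and $X^{DL/p^j}$. We
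then reduce modulo $1+Z+\dots+Z^{p-1}$. This polynomial is irreducible over
$\mathbb Q(i)$, so by Galois invariance the result does not involve $Z$. In
particular, all the $H_j$ have coefficients in $\G[\varepsilon]$.

By \eqref{eq:H}, the polynomial $H_j$ has $DL/p^j$ coefficients of $O(p^jh)$
bits. Since $DL\le10m\ell$, its size is $O(m\ell h)$ for every $j$. The
partial products have size $O(p^2m\ell h)$. So each of the $J\le\log m$ steps
costs $\Ot(p^3m\ell h)$.

Finally, $pLh>m$ gives $D=O(p\ell h)$. The powers $x^L$, the evaluations and
the divisions therefore cost $\Ot((p\ell h+|S|)m)$.
\end{proof}

\section{Computation of the annihilators}
\label{sec:ds}

\subsection{Properties}

A set containing both $x$ and $-x$ has no $n$-annihilator in radix $2$ for
$n\ge2$. Our first lemma removes such coincidences by letting the radix vary.

\begin{Lemma}
\label{lem:classes}
Let $S\subset R_\ell$ be nonempty, let $N\ge2$, and put
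$r=\lceil\log|S|\rceil+2$. There is an integer $q=O(r\log(rN))$ with the
following property. In $|S|(r\log N)^{O(1)}$ bit operations, we can split $S$
into at most $4r$ classes and attach to each a prime $p=O(r^2)$, so that
\[
  |\omega x-x'|\ge2^{-q}
\]
for all $x,x'$ in the class, equal or not, and every root of unity
$\omega\ne1$ whose order is a power of $p$ not exceeding $N$.
\end{Lemma}

\begin{proof}
Let $p_1,\dots,p_r$ be the first $r$ primes. Let $L_j$ be the least power of
$p_j$ that is at least $N$, and put $\Lambda=L_1\cdots L_r$ and
$q=\lceil\log\Lambda\rceil$.

For each $x\in S$, compute an integer $t_x$ within $1$ of $4\Lambda\theta(x)$.
Split $S$ into four parts according to $t_x\bmod4$, and treat each part
separately. Put $a_x=\lfloor t_x/4\rfloor\in\Z/\Lambda\Z$. Let $x,x'$ lie in
the same part and let $\omega=e^{2\pi iu/\Lambda}$. If
$a_x+u\ne a_{x'}$ in $\Z/\Lambda\Z$, then
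$\Delta(\omega x,x')\ge(4-2)/(4\Lambda)$, and \eqref{eq:ring} gives
$|\omega x-x'|\ge1/\Lambda$.

Let $A$ be the set of values $a_x$ on the part. Identify $\Z/\Lambda\Z$ with
$\prod_j\Z/L_j\Z$, so that $\pi_j$ is the reduction modulo $\Lambda/L_j$. By
Proposition~\ref{pro:lw}, some $j$ satisfies
$|\pi_j(A)|\ge|A|^{1-1/r}\ge|A|/2$. By sorting, we find such a $j$ and a
subset $A'\subset A$ with $|A'|\ge|A|/2$ on which $\pi_j$ is injective.

The points with $a_x\in A'$ form one class, with prime $p_j$. Indeed, for a
root of unity $\omega$ as in the statement, $u$ is a nonzero element of the
kernel of $\pi_j$, so $a+u\ne a'$ for all $a,a'\in A'$. We continue with
$A\setminus A'$. The part is exhausted after at most $r$ rounds.
\end{proof}

Next we show that interpolation on a thin set is well conditioned.

\begin{Lemma}
\label{lem:thin}
There is an absolute constant $c\ge1$ with the following property. Let
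$C\subset R_\ell$ be thin. There is a polynomial $B$ of degree $\ell$ that
vanishes on $C$, and for each $w\in\mathbb C^C$ there is a polynomial $I_w$ of
degree less than $\ell$ with $I_w(x)=w_x$ for $x\in C$, such that:
\begin{itemize}
\item[(a)] $\|B\|\le\ell^c$ and $\|I_w\|\le\ell^c\max|w_x|$;
\item[(b)] if $0<\rho\le1$ and $z\in R_\ell$ is at distance at least $\rho$
from $C$, then $|B(z)|\ge(\rho/\ell)^c$;
\item[(c)] if $t\ge1$ and $\max|w_x|\le2^t$, then $B$ and $I_w$ can be
computed with error $2^{-t}$ in norm in $\Ot(\ell t)$ bit operations.
\end{itemize}
\end{Lemma}

\begin{proof}
Put $u_k=e^{2\pi ik/\ell}$. Let $a_k$ be the point of $C$ with index $k$ if
there is one, and let $a_k=u_k$ otherwise. Then $|a_k-u_k|\le9/\ell$. Define
\[
  B=\prod_k(X-a_k),\qquad
  I_w=\sum_{x\in C}\frac{w_x}{B'(x)}\,\frac{B}{X-x}.
\]

Let $K_0\subset\Z/\ell\Z$ be a residue class modulo a divisor of $\ell$, and
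let $K$ be $K_0$ with at most one element removed. Let $1-3/\ell\le|z|\le1$,
and let $\rho\in[0,1]$ satisfy $|z-a_k|\ge\rho$ for all $k\in K$. We claim that
\begin{equation}
\label{eq:prod}
  \rho^{15}\ell^{-O(1)}\le\prod_{k\in K}|z-a_k|\le\ell^{O(1)}.
\end{equation}
The points $u_k$, $k\in K_0$, form a regular polygon with $s=|K_0|$ vertices.
Let $u_j$ be the vertex closest to $z$. Then $|z-u_j|\le(3+\pi)/s$, so
$|z-a_k|$ and $|u_j-u_k|$ differ by at most $16/s$. If $u_k$ is $\nu\le s/2$
steps away from $u_j$, then $4\nu/s\le|u_j-u_k|\le2$. For $\nu\ge8$, the ratio
$|z-a_k|/|u_j-u_k|$ therefore lies between $e^{-8/\nu}$ and $e^{8/\nu}$. Each
$\nu$ occurs at most twice, so any product of these ratios lies between
$\ell^{-O(1)}$ and $\ell^{O(1)}$.

Now $\prod_{k\in K_0\setminus\{j\}}|u_j-u_k|=s$, and each factor lies in
$[4/s,2]$. Removing the factors with $\nu<8$ or $k\notin K$ thus leaves a
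product between $\ell^{-O(1)}$ and $\ell^{O(1)}$. The remaining factors
$|z-a_k|$, those with $\nu<8$, number at most $15$ and lie in $[\rho,2]$. This
proves \eqref{eq:prod}.

The upper bound on the unit circle and Cauchy's estimate give
$\|\prod_{k\in K}(X-a_k)\|\le\ell^{O(1)}$. By \eqref{eq:ring}, a point of
$R_\ell$ is at distance at least $1/(2\ell)$ from the unit circle, so the
lower bound gives (b). Two points of $C$ satisfy $\Delta\ge2/\ell$ and are at
distance at least $4/\ell$. So the lower bound also gives
$|B'(x)|\ge\ell^{-O(1)}$ for $x\in C$, and (a) follows.

For (c), scale $w$ by $2^{-t}$. Put $\gamma_k=w_x/B'(x)$ if $a_k=x\in C$, and
$\gamma_k=0$ otherwise. For a residue class $K$, let
$B_K=\prod_{k\in K}(X-a_k)$ and $T_K=\sum_{k\in K}\gamma_kB_K/(X-a_k)$. If $K$
splits into the two residue classes $K'$ and $K''$, then
\[
  B_K=B_{K'}B_{K''},\qquad T_K=T_{K'}B_{K''}+B_{K'}T_{K''}.
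\]
We compute the $B_K$, then the $\gamma_k$ by Proposition~\ref{pro:moroz}, and
then the $T_K$. All these polynomials have norm $\ell^{O(1)}$, so each of the
$\log\ell$ levels amplifies errors by at most $\ell^{O(1)}$. A working
precision of $O(t+\log^2\ell)$ bits is therefore enough.
\end{proof}

Algorithm~\ref{alg:digits} interpolates to high accuracy with integer
coefficients. It expands the given values in base $x^{-\ell}$, for all
$x\in C$ at once. Its ``digits'' are integer polynomials of degree less than
$\ell$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwInput{a thin set $C\subset R_\ell$, dyadic values $(w_x)_{x\in C}$ with
$|w_x|\le9\ell$, and a power of two $s$}
\KwOutput{$E\in\G[X]$ as in Lemma~\ref{lem:digits}}
$\widehat w_x\gets w_x$ rounded toward zero with error at most $2^{-4s}$, for
all $x\in C$\;
\If{$s=1$}{
  \Return $E\in\G[X]$ of degree less than $\ell$ whose coefficients are within
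  $1$ of those of $I_{\widehat w}$\;
}
$E_1\gets\textsc{Digits}(C,\widehat w,s/2)$\;
evaluate $E_1$ on $C$ with error $2^{-6s}$\label{line:eval}\;
$w'_x\gets(\widehat w_x-E_1(x))/x^{s\ell/2}$ with error $2^{-4s}$, for all
$x\in C$\label{line:res}\;
$E_2\gets\textsc{Digits}(C,w',s/2)$\;
\Return $E_1+X^{s\ell/2}E_2$\;
\caption{$\textsc{Digits}(C,w,s)$}
\label{alg:digits}
\end{algorithm}

\begin{Lemma}
\label{lem:digits}
Algorithm~\ref{alg:digits} returns $E\in\G[X]$ with $\deg E<s\ell$,
$\|E\|\le10s\ell^{c+1}$, and $|w_x-E(x)|\le9\ell\,2^{-s}$ for all $x\in C$.
Apart from line~\ref{line:eval} and the recursive calls, a call costs
$\Ot(s\ell)$ bit operations.
\end{Lemma}

\begin{proof}
For $x\in C$ we have $2^{-3s}\le|x|^{s\ell}\le2^{-s}$. The error made on
line~\ref{line:eval} contributes at most $2^{-6s+3s/2}\le2^{-4s-1}$ on
line~\ref{line:res}. So that line can be carried out with $O(s+\log\ell)$ bits
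per point.

Put $\gamma_s=8\ell+2-1/s$. We show by induction that
$|w_x-E(x)|\le\gamma_s|x|^{s\ell}$. For $s=1$, the error is at most
$\ell+1/16\le\gamma_1|x|^\ell$. For $s\ge2$, the bound for $E_1$ gives
$|w'_x|\le\gamma_{s/2}+1\le9\ell$, so the second recursive call is valid. Then
\[
  |w_x-E(x)|\le2^{-4s}+|x|^{s\ell/2}\bigl(2^{-4s}+\gamma_{s/2}|x|^{s\ell/2}\bigr)
  \le(\gamma_{s/2}+2^{1-s})|x|^{s\ell}\le\gamma_s|x|^{s\ell}.
\]

The polynomial $E$ consists of $s$ blocks of length $\ell$. By
Lemma~\ref{lem:thin}(a), each has norm at most $9\ell^{c+1}+\ell$. The cost
follows from $|C|\le\ell$ and Lemma~\ref{lem:thin}(c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ds}}

In this section, $\Ot$ hides powers of $\log(\ell n)$.

\paragraph{Parameters.}
Let $N=(\ell n)^{c_0}$, where $c_0\ge1$ is a constant fixed below. Since
$|S|=O(\ell n)$, Lemma~\ref{lem:classes} gives $O(\log(\ell n))$ classes,
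primes $p=O(\log^2(\ell n))$, and $q=O(c_0\log^2(\ell n))$. Put
$\Gamma=12N\ell^{c+1}$. Let $a$, and then $h_0$, be the least integers with
\begin{equation}
\label{eq:param}
  2^a(2^{-q}/\ell)^c\ge\Gamma+2,\qquad 2^{h_0}\ge2^a\ell^c+\Gamma .
\end{equation}
Both are $O(c_0\log^2(\ell n))$. Each class splits into at most $t=O(\mu)$
thin sets. Let $s^*$ be the least power of two with $s^*\ge n+th_0+1$. As
$\mu\le n$, we have $s^*=O(c_0n\log^2(\ell n))$. Since $\ell n\ge4$, we can
fix the absolute constant $c_0$ so that $20s^*\le N$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwInput{$S\subset R_\ell$ with crowding number at most $\mu\le n$}
\KwOutput{a partition of $S$, with an $n$-annihilator for each class}
\For{each class $S'$ given by Lemma~\ref{lem:classes}, with its prime $p$}{
  \For{each thin set $C$ in the partition of $S'$}{
    $P\gets$ a polynomial of $\G[X]$ of degree $\ell$ with
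    $\|P-2^aB\|\le\ell+1$, where $B$ is given by Lemma~\ref{lem:thin}\;
    \For{$s=1,2,4,\dots,s^*$}{
      $w_x\gets-P(x)$ with error $2^{-s}$, for all $x\in C$
      (Proposition~\ref{pro:moroz})\;
      $Q_{C,s}\gets P+\textsc{Digits}(C,w,s)$, where line~\ref{line:eval} of
      Algorithm~\ref{alg:digits} uses Lemma~\ref{lem:graeffe} with $h=80h_0$
      and, if needed, the annihilator $Q_{C,s/2}^{80}$\;
    }
  }
  output $S'$, $p$ and $Q=\prod_CQ_{C,s^*}\bmod X^{\ell s^*}$\;
}
\caption{Annihilators}
\label{alg:ds}
\end{algorithm}

\paragraph{Correctness.}
Fix a class $S'$ and its prime $p$. Let $Y$ be the set of points $\omega x$,
where $x\in S'$ and $\omega\ne1$ is a root of unity whose order is a power of
$p$ not exceeding $N$. Then $Y\subset R_\ell$, and $Y$ is at distance at least
$2^{-q}$ from $S'$. For each thin set $C$, we prove by induction on $s$ that
\begin{equation}
\label{eq:inv}
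  \|Q_{C,s}\|\le2^{h_0},\qquad
  |Q_{C,s}|\le2^{h_0-s}\ \text{on }C,\qquad
  |Q_{C,s}|\ge2\ \text{on }Y .
\end{equation}

We first check that Lemma~\ref{lem:graeffe} applies. The polynomials evaluated
during $\textsc{Digits}(C,w,s)$ have norm at most $\Gamma\le2^h$, and the
precisions requested are at most $6s$. If $6s<h$, no annihilator is needed.
Otherwise $s\ge4h_0$, and \eqref{eq:inv} for $s/2$ gives
$|Q_{C,s/2}|\le2^{-s/4}$ on $C$. Since $20s\le N$, the polynomial
$Q_{C,s/2}^{80}$ is then a $20s$-annihilator of $C$ in radix $p$, of norm at
most $2^h$. This is enough because $3\cdot6s+4\le20s$.

As $B$ vanishes on $C$, we have $|w_x|\le\ell+2\le9\ell$, so
Lemma~\ref{lem:digits} applies. It gives
$|Q_{C,s}|\le(9\ell+1)2^{-s}\le2^{h_0-s}$ on $C$, and
\[
  \|Q_{C,s}-2^aB\|\le\ell+1+10s\ell^{c+1}\le\Gamma .
\]
The other two bounds in \eqref{eq:inv} now follow from \eqref{eq:param} and
Lemma~\ref{lem:thin}(a) and (b).

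The product $\prod_CQ_{C,s^*}$ has norm at most $2^{th_0}$. Its modulus is at
most $2^{th_0-s^*}\le2^{-n-1}$ on $S'$, and at least $2$ on $Y$. Reducing it
modulo $X^{\ell s^*}$ changes its values on $R_\ell$ by at most
$2^{th_0-s^*}\le2^{-n-1}$. Hence $Q$ is an $n$-annihilator of $S'$ in radix
$p$, with the stated degree and norm.

\paragraph{Complexity.}
The quantities $p$, $a$ and $h_0$ are polylogarithmic in $\ell n$, and
$|C|\le\ell$. By Lemmas~\ref{lem:graeffe} and~\ref{lem:digits}, a call to
\textsc{Digits} with parameter $s'$ costs $\Ot(s'\ell)$ apart from its two
recursive calls. So $\textsc{Digits}(C,w,s)$ costs $\Ot(s\ell)$ in all. The
same bound holds for computing $w$ and $Q_{C,s/2}^{80}$. Summing over $s$,
each thin set costs $\Ot(\ell n)$.

We compute the final product with a balanced tree of multiplications modulo
$X^{\ell s^*}$. The polynomials on each level have total size
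$O(\ell s^*th_0)=\Ot(\ell n\mu)$. There are $O(\log(\ell n))$ classes, so the
total cost is $\Ot(\ell n\mu)$. \qed

\section{Multipoint evaluation}
\label{sec:eval}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
Suppose first that $S\subset R_\ell$, so that $|S|=O(\mu\ell)$. We claim that
$\Ot(m\ell(\tau+\mu))$ bit operations suffice.

If $\mu>m$, we reduce $f$ modulo $X^{\ell(2m+1)}$, which changes its values by
at most $2^{-m-1}$. Proposition~\ref{pro:moroz} then costs
$\Ot((m\ell+\mu\ell)m)=\Ot(m\ell\mu)$. If $\mu\le m$, we apply
Theorem~\ref{thm:ds} with $n=3m+4$. On each class we then apply
Lemma~\ref{lem:graeffe} with $h=\tau+O(\mu\log^2(\ell m))$. Since
$\tau,\mu\le m$, the claim follows.

Now let $S$ be arbitrary. If $|x|\le2^{-2m}$, we return $f(0)$. For each other
point, an approximation of $\log|x|$ gives an integer $j$ with
\[
  1.1\le2^j\log(1/|x|)\le2.9 .
\]
We group the points according to $j$. This gives $O(\log(2m/\delta))$ groups.

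A group with $j\ge2$ lies in $R_\ell$ for $\ell=2^j=O(1/\delta)$, and the claim
applies. A group with $j\le1$ lies in the disk of radius $2^{-0.55}$, so it
has $O(\mu)$ points. For such a group, put $k=2^{2-j}=O(m)$. By repeated
square roots we compute, for each of its points $x$, a number $y$ with
$y^k=x$. Then $1.1\le4\log(1/|y|)\le2.9$. So $y$ lies in $R_4$, and it stays
there after rounding to $O(m)$ bits. The polynomial $f(X^k)$ has the same norm
as $f$. We evaluate it at these $O(\mu)$ points by the claim, with $\ell=4$
and precision $m+1$. The bound on derivatives in Section~\ref{sec:notations}
controls the rounding error.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:series}]
Truncate $f$ to $O(m)$ terms and round $x$ to $O(m)$ bits. Then apply the
algorithm above, using Horner's rule in place of
Proposition~\ref{pro:moroz}. We have $|S|=1$ and $\ell=O(1)$.
Lemma~\ref{lem:classes} then uses two primes, so $p\le3$. The quantities
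$\tau$, $q$ and $h_0$ are $O(\log m)$, and $s^*=O(m)$.

An application of Lemma~\ref{lem:graeffe} at precision $m'=O(m)$ consists of
$O(\log m)$ arithmetic operations on integers of $O(m'\log m)$ bits. It thus
costs $O(m'\log^3m)$. So each level of the recursion in
$\textsc{Digits}(C,w,s)$ costs $O(s\log^3m)$. Summing over the levels and over
$s$ gives $O(m\log^4m)$, which dominates the remaining steps.
\end{proof}

\section{Root refinement}
\label{sec:roots}

\begin{proof}[Proof of Theorem~\ref{thm:roots}]
Put $\sigma=\lceil\log(2^{\tau+6}d^2\kappa/\delta)\rceil$. As $|f(0)|\ge1$,
every root has modulus at least $2^{-\tau}$. So Proposition~\ref{pro:im}
applies with $\kappa'=2^{2\tau}\kappa$. It gives all the roots with relative
error $2^{-4\sigma}$ in $\Ot(d\sigma)$ bit operations. We keep the
approximations of modulus at most $1-3\delta/4$. The corresponding roots
include all those of modulus at most $1-\delta$. Every point within
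$2^{-4\sigma}$ of a kept root has modulus at most $1-\delta/2$.

Suppose that each kept root $\zeta$ has an approximation $z$ with
$|z-\zeta|\le2^{-n}$, where $4\sigma\le n<m$. We first bound the crowding
number $\mu$ of these approximations, by a variant of
\cite[Theorem~4]{M21}. If $|z'-z|\le(1-|z|)/2$, then the corresponding roots
satisfy $|\zeta'-\zeta|\le\frac23(1-|\zeta|)$, and so
\[
  \left|\frac{\zeta-\zeta'}{1-\overline{\zeta'}\zeta}\right|\le\frac23 .
\]
Choose $z$ with $\mu$ such neighbors $z'$, counting itself. Divide $f$ by the
$\mu$ Blaschke factors $(X-\zeta')/(1-\overline{\zeta'}X)$, and apply the
maximum principle at $\zeta$. This gives
\[
  \frac\delta{2\kappa}\le(1-|\zeta|^2)|f'(\zeta)|\le2^\tau(2/3)^{\mu-1},
\]
so $\mu=O(\sigma)$. Since $\|f\|,\|f'\|\le2^\sigma$, Theorem~\ref{thm:eval}
computes all the values $f(z)$ and $f'(z)$ with error $2^{-2n}$ in
$\Ot(n\sigma/\delta)$ bit operations.

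On the unit disk we have $|f''|\le d^22^\tau$, so $|f'(z)|\ge1/(2\kappa)$. The
exact Newton iterate $z-f(z)/f'(z)$ is therefore within
$d^22^\tau\kappa\,2^{-2n}$ of $\zeta$. In particular $|f(z)/f'(z)|\le1$, so the
evaluation errors change this quotient by at most $8\kappa\,2^{-2n}$. After
rounding with error $2^{-2n}$, the new approximation is within $2^{\sigma-2n}$
of $\zeta$. We can thus replace $n$ by $2n-\sigma\ge7n/4$, and we repeat until
$n\ge m$. The costs of these steps sum to $\Ot(m\sigma/\delta)$.
\end{proof}

\section{Expansion in a non-integer base}
\label{sec:beta}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
For a power of two $s$, put $\eta_s=(2\beta)^{-s}2^{-b}$. We describe a
procedure that receives $w_j$ with error $\eta_s$ and outputs
$e_{j+1},\dots,e_{j+s}$ in order. We call it with $j=0$ and $n\le s<2n$, and
stop it after $n$ digits.

If $s=1$, we compute $\beta w_j=e_{j+1}+w_{j+1}$ with error less than
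$2^{-b}$. By hypothesis, the integer part of the result is $e_{j+1}$.

If $s\ge2$, we round the input so that its error is at most $\eta_{s/2}$, and
obtain the first $s/2$ digits recursively. Then
\[
  w_{j+s/2}=\beta^{s/2}\Bigl(w_j-\sum_{k=1}^{s/2}e_{j+k}\beta^{-k}\Bigr).
\]
The error in the original input contributes at most
$\beta^{s/2}\eta_s\le\eta_{s/2}/2$ to this expression. We evaluate the sum to
$O(s+b)$ bits by Theorem~\ref{thm:eval}, at the single point $1/\beta$ and
with $\tau=O(\log s)$. This gives $w_{j+s/2}$ with error $\eta_{s/2}$, and a
second recursive call gives the remaining digits. Each call costs $\Ot(s+b)$
apart from its recursive calls, so the total is $\Ot(nb)$.

Finally, the map $w\mapsto\beta w\bmod1$ preserves a measure whose density is
bounded above and below by positive constants \cite{R57}. Hence the set of
$w_0$ with $w_k\notin[k^{-2},1-k^{-2}]$ has Lebesgue measure $O(k^{-2})$. By
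the Borel--Cantelli lemma, almost every $w_0$ lies in only finitely many of
these sets. Moreover, for almost every $w_0$, no $w_k$ vanishes. For such
$w_0$, the hypothesis holds with $b=2\log n+O(1)$, where the constant depends
on $w_0$.
\end{proof}

\end{document}
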